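# Constant-Depth Sigmoid Nets with One Analog Input and Unrestricted Weights Are Cryptographically Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that a fixed neural net with few analog inputs and piecewise polynomial activation functions is agnostically PAC-learnable, in time polynomial in the bit-length $n$ of the inputs and a bound $s$ on the bit-length of the weights. We ask whether nets of constant depth with the standard sigmoid can be learned in time that is also polynomial in the number $w$ of weights, and whether $s$ is then needed. For one input we settle both questions, the second under a cryptographic assumption. Time polynomial in $w$, $n$ and $s$ suffices. Time polynomial in $w$ and $n$ alone does not, if constant-depth threshold circuits compute functions that are pseudorandom against polynomial-size circuits.

The reason is that a sigmoid net of depth 4 can extract $\Omega(\log w\,(\log\log w)^{1/4})$ digits from one suitably encoded real number. We derive this from a recent preprint that refutes the real $\tau$-conjecture, on which all our lower bounds rely. Two further consequences need no cryptographic assumption. At constant depth, unrestricted weights give a superpolynomial saving in size over weights of polynomial bit-length. Moreover, sigmoid nets of constant depth can have VC-dimension $\omega(w\log w)$.

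## 1 Introduction

The classical negative results about learning on neural nets let the number of inputs grow. Maass [M 95] proposed a different asymptotic analysis, in which a net has a fixed number of analog inputs whose bit-length $n$ grows. He proved that every fixed net with piecewise polynomial activation functions is then efficiently learnable by a somewhat larger net, in the agnostic model of [H] and [KSS].

That theorem has three limitations. The computation time is exponential in the number $w$ of weights. The standard sigmoid $\sigma(u)=1/(1+e^{-u})$ is not covered. And the learner competes only with weights of a given bit-length $s$, which enters the computation time.

The last limitation looks harmless. For piecewise polynomial nets of constant depth with boolean inputs, arbitrary real weights can be eliminated at polynomial cost [M 97]. Vardi and Shamir [VS] prove a related result for ReLU nets with real inputs. For sigmoid nets, polynomially many examples suffice no matter how large the weights are [KM]. Moreover, the usual source of hardness seems to be absent when there is only one input. A piecewise polynomial net of constant depth cuts the real line into polynomially many pieces [BMM], [T]. So it can recover only $O(\log w)$ bits from its input, too few to feed a cryptographic function.

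We will show that for the sigmoid this impression is wrong. Set

$$\beta(w):=\log w\cdot(\log\log w)^{1/4},$$

with logarithms to base 2. A sigmoid net of depth 4 with $w$ weights can recover $\Omega(\beta(w))$ bits from a single input (Proposition 2.3 and Corollary 2.4). This has three consequences.

- **Learning.** If there are pseudorandom functions in $TC^0$, then constant-depth sigmoid nets with one input and unrestricted weights cannot be learned in time polynomial in $w$ and $n$ (Theorem 2.1). They can be learned in time polynomial in $w$, $n$ and $s$ (Theorem 3.1). So for one input the first two limitations can be removed together, but not all three.
- **Computational power.** Some sigmoid nets of depth 4 cannot be approximated by sigmoid nets of any constant depth, polynomial size and polynomial bit-length of weights (Corollary 3.3).
- **VC-dimension.** Sigmoid nets with one input, $w$ weights and depth $L\ge 8$ can have VC-dimension $\Omega(wL\,\beta(w/L))$, once $w/L$ exceeds a constant (Theorem 4.1).

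For constant depth, the best earlier lower bound on the VC-dimension that we know is $\Omega(w\log w)$, inherited from threshold nets [M 94]. Piecewise polynomial nets of constant depth cannot exceed this order [BMM], and piecewise linear nets have VC-dimension $O(wL\log w)$ [BHLM]. The quadratic lower bound of Koiran and Sontag [KS] uses unbounded depth. The closest work on large weights in sigmoid nets is by Li, Reichman, Williams and Wu [LRWW]. They bound the weights of sigmoid circuits of depth 2 with boolean inputs, and use unrestricted weights and growing depth to compute the inner product mod 2 in sublinear size.

Our starting point comes from algebraic complexity. Koiran's real $\tau$-conjecture [K] predicted that a sum of products of sparse polynomials has polynomially many real roots. The preprint [D] refutes it. We quote that result as Fact 2.2 and do not reprove it.

Many roots give many oscillations, but an oscillating function reveals only one bit of its argument. The new step is to turn a polynomial with only real roots into a *decoder*. Along different rays in the complex plane, the phases of such a polynomial are almost proportional to one common monotone function. Their signs therefore yield the binary digits of that function. We show that three layers of sigmoid gates compute these phases, and that the code points have polynomial bit-length. This step does not depend on [D], and any stronger counterexample of the same form would improve all our lower bounds.

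**Definition 1.1** *A sigmoid net $\mathcal N$ is a directed acyclic graph in which each gate outputs $\sigma(\alpha_0+\sum_j\alpha_jy_j)$, where the $y_j$ are the outputs of its predecessors. We call all the $\alpha_j$, including the biases $\alpha_0$, weights. We write $\mathcal N^{\alpha}$ for the function computed with weights $\alpha$. The depth is the largest number of gates on a path. The VC-dimension of a net with one output is that of the sets $\{x:\mathcal N^\alpha(x)\ge\frac12\}$.*

As in [M 95], $\mathbf Q_n$ denotes the quotients of integers of bit-length at most $n$.

**Definition 1.2** *Let $(\mathcal N_w)$ be a family of sigmoid nets, where $\mathcal N_w$ has one input, one output and at most $w$ weights. A learner receives $w,n,\varepsilon,\delta$ and independent examples from an arbitrary distribution $A$ on $\mathbf Q_n\times(\mathbf Q_n\cap[0,1])$. With probability at least $1-\delta$ it must output a hypothesis $h$, in any form that can be evaluated in polynomial time, such that*

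$$E_A|h(x)-y|\le\varepsilon+\inf_\alpha E_A|\mathcal N_w^\alpha(x)-y|.$$

*The family is efficiently learnable without a weight bound if this is possible in time polynomial in $w,n,1/\varepsilon,1/\delta$, with the infimum taken over all real weights. It is efficiently learnable with a weight bound if the learner also receives $s$, the time may also be polynomial in $s$, and the infimum is taken over weights of absolute value at most $2^s$.*

By continuity, the unrestricted infimum is the same for rational as for real weights. The issue is therefore the size of the weights, not their irrationality.

## 2 Learning on Sigmoid Nets with Unrestricted Weights

We use the following standard assumption.

**(PRF)** There is a family of keyed functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, each computed by a threshold circuit of constant depth and size $\lambda^{O(1)}$, such that oracle circuits of polynomial size distinguish $F_\kappa$ with a random key from a random function only with advantage $o(1)$.

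Naor and Reingold [NR] derive (PRF) from the hardness, for polynomial-size circuits, of either factoring Blum integers or the decisional Diffie–Hellman problem.

**Theorem 2.1** *Assume (PRF). Then there is a family $(\mathcal N_w)$ of sigmoid nets with one input and constant depth that is not efficiently learnable without a weight bound. This holds already for $n=w$, for $\varepsilon=\delta=\frac1{10}$, and for distributions on $(\mathbf Q_n\cap[0,1])\times\{0,1\}$ on which the infimum of the error of $\mathcal N_w$ is $0$.*

For the proof we need sparse representations of polynomials. Say that a real polynomial *has size $V$* if it is a sum of $K$ products of $r$ real polynomials with at most $q$ monomials each, where $V=Krq$. The exponents and coefficients are unrestricted.

**Fact 2.2** ([D], Corollary 5.2) *For every sufficiently large $\nu$, some polynomial of degree $2^\nu-1$ has $2^\nu-1$ distinct positive roots and size $V$ with $\log V=O(\nu/(\log\nu)^{1/4})$.*

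The following proposition is the core of the paper.

**Proposition 2.3** *Suppose that some polynomial of size $V$ and sufficiently large degree $M$ has $M$ distinct positive roots. Set $b:=\lfloor\frac12\log M\rfloor$. Then there are a sigmoid net $\mathcal D$ with one input, $b$ outputs, depth 4 and $O(bV^4)$ weights, and disjoint closed intervals $I_z\subseteq[0,1]$ for $z\in\{0,1\}^b$, arranged in lexicographic order, with the following properties.*

*a) For every $\eta>0$ there are weights such that, for all $z$ and $l$, output number $l$ is within $\eta$ of $z_l$ on all of $I_z$.*

*b) Each $I_z$ contains a point $x_z\in\mathbf Q_n$, where $n=O(V(V+b))$.*

*c) The weights in a) can be chosen so that some linear combination $G$ of the gates on level 3 takes every value in $[0,1]$ in the interior of every $I_z$.*

Part c) is needed only in section 4.

**Corollary 2.4** *There is a constant $c>0$ such that for every large $w$ there is a net $\mathcal D$ as in Proposition 2.3 with at most $w$ weights, $n\le w$ and $b\ge c\,\beta(w)$.*

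**Proof:** Apply Fact 2.2 with $\nu=\lfloor c'\beta(w)\rfloor$. For large $w$ we have $\nu\ge\log w$, and hence $\nu/(\log\nu)^{1/4}\le c'\log w$. For a small enough constant $c'$ this gives $V\le w^{1/5}$. ∎

We first show that sigmoid nets can evaluate sparse representations. The treatment of products uses Newton's identities, as in [SW].

**Lemma 2.5** *Let $F(t)=\sum_{a=1}^K\prod_{j=1}^r y_{aj}(t)$, where each $y_{aj}$ is a real linear combination of at most $q$ functions $e^{\mu t}$ with $\mu\in\mathbf R$. Then there is a sigmoid net with input $t$, three levels and $O(Kr^3q)$ weights with the following property. On every compact interval, $F$ can be approximated uniformly to any accuracy by choosing the weights and a linear combination of the gates on level 3.*

**Proof:** We first use gates with activation function $\exp$. Let $T$ be the Taylor polynomial of degree $r$ of $\ln(1+u)$, and set

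$$g(\xi,y):=\exp\Big(\sum_{j=1}^rT(\xi y_j)\Big).$$

As a power series in $\xi$, this function agrees with $\prod_j(1+\xi y_j)$ up to order $r$. So its coefficient of $\xi^r$ is $y_1\cdots y_r$, and

$$y_1\cdots y_r=\lim_{h\to0}\ \frac1{r!\,h^r}\sum_{m=0}^r(-1)^{r-m}\binom rm g(mh,y),\tag{1}$$

uniformly for $y$ in a compact set.

Fix a small $h$. On the right side of (1), replace each $y_j$ by $(e^{h'y_j}-1)/h'$. For small $h'$ this causes an arbitrarily small error. The argument of the exponential in $g(mh,\cdot)$ is now an affine combination of the $r^2$ numbers $e^{lh'y_j}$ with $1\le l,j\le r$.

Each of the $K$ products is thus approximated by three levels of exponential gates:

- Level 1 has at most $rq$ gates $e^{\mu t}$.
- Level 2 has $r^2$ gates $e^{lh'y_{aj}(t)}$, of fan-in at most $q$.
- Level 3 has $r+1$ gates, one for each term in (1), of fan-in $r^2$.

These gates have $O(r^3q)$ weights.

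Finally replace each gate $e^u$ by $e^B\sigma(u-B)$, and absorb the factor $e^B$ into the outgoing weights. As $B\to\infty$ this function converges to $e^u$ uniformly on compact sets. By induction on the level, the whole computation converges uniformly on compact intervals. ∎

**Proof of Proposition 2.3:** After replacing $x$ by $-x$ and rescaling, the polynomial has the form

$$P(x)=\prod_{j=1}^M\Big(1+\frac x{\rho_j}\Big)$$

with distinct $\rho_j>0$. It still has size $V=Krq$.

*Step 1: Bounding the roots.* We show that $P$ can be chosen such that

$$|\ln\rho_j|\le2^{O(V(V+b))}\quad\text{for all }j.\tag{2}$$

We use the following bound from real algebraic geometry ([R]; see also [BR]). Consider $m\ge2$ polynomial equations and inequalities in $v$ unknowns, of degree at most $d\ge2$, with integer coefficients of bit-length at most $\ell$. If they have a real solution, then they have one of norm at most $2^{\ell(md)^{O(v)}}$.

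Keep the exponents in the representation of $P$, and regard its $V$ coefficients as unknowns. Expanding all products gives at most $Kq^r\le2^V$ terms. So the coefficient $A_j$ of $x^j$ is an integer polynomial in the unknowns, of degree at most $r$ and with coefficient sum at most $2^V$. At most $2^V$ of the $A_j$ are not identically zero.

Let $S_j$ be the $j$-th power sum of the roots of $x^M+A_1x^{M-1}+\dots+A_M$. With one more unknown $u$, consider the system

- $A_0=1$, $uA_M=1$, and $A_j=0$ for $j>M$;
- $A_j>0$ for $1\le j\le M$;
- all leading principal minors of $(S_{j+j'})_{0\le j,j'<M}$ are positive.

By Hermite's criterion, the last condition says that the roots are real and distinct. Positivity of the coefficients then makes them negative. Hence the given $P$ yields a solution, and every solution yields a polynomial of the required form.

By Newton's identities, for $j\ge1$ the sum $S_j$ is an integer polynomial in $A_1,\dots,A_M$ of degree at most $j$, whose coefficients have absolute sum at most $2^j$. As polynomials in the unknowns, the minors therefore have degree at most $2M^2r$ and coefficients of bit-length $O(M^2V)$. The system has $2^V+O(M)$ conditions. So it has a solution of norm at most $\exp(2^{O(V(V+b))})$.

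A bound of the same form then holds for all $A_j$ and for $u=1/A_M$. Cauchy's bound on roots gives $1/\rho_j\le1+\max_{j'}A_{j'}$ and $\rho_j\le1+u\max_{j'}A_{j'}$. This proves (2).

*Step 2: The phase along a ray.* For real $t$ put

$$p_j(t):=\sigma(t-\ln\rho_j),\qquad Y(t):=\frac1M\sum_{j=1}^Mp_j(t).$$

The function $Y$ is an increasing bijection from $\mathbf R$ onto $(0,1)$, and $Y'\le\frac14$. For $0<\theta\le1$ we have

$$\frac{P(e^{t+i\theta})}{P(e^t)}=\prod_{j=1}^M\big(1-p_j+p_je^{i\theta}\big).$$

Write $h=\theta/2$ and $v=2p_j-1\in[-1,1]$. The $j$-th factor equals $e^{ih}(\cos h+iv\sin h)$. So it is nonzero and has argument $h+\arctan(v\tan h)$. Since $h\le\frac12$,

$$|\arctan(v\tan h)-vh|\le(\tan h-h)+\tfrac13\tan^3h\le h^3.$$

As $h+vh=p_j\theta$, summation over $j$ shows that $P(e^{t+i\theta})$ has a continuous argument $\varphi_\theta(t)$ with

$$|\varphi_\theta(t)-M\theta\,Y(t)|\le M\theta^3/8.\tag{3}$$

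The point of (3) is that $Y$ does not depend on $\theta$.

*Step 3: Reading the digits.* For $1\le l\le b+3$ define

$$\theta_l:=2^l\pi/M,\qquad F_l(t):=\operatorname{Im}P(e^{t+i\theta_l}).$$

For large $M$ all $\theta_l$ are at most 1. For $z\in\{0,1\}^b$ let

$$J_z:=\Big\{t:\ Y(t)-\sum_{l=1}^bz_l2^{-l}\in\big[\tfrac14\,2^{-b},\ \tfrac34\,2^{-b}\big]\Big\}.$$

These are disjoint compact intervals in lexicographic order.

Let $t\in J_z$ and $l\le b$. The integer part of $2^lY(t)$ has the parity of $z_l$, and $2^lY(t)$ has distance at least $2^{l-b-2}$ from the integers. By (3), the number $\varphi_{\theta_l}(t)/\pi$ differs from $2^lY(t)$ by at most $\pi^28^l/(8M^2)$. The ratio of this error to $2^{l-b-2}$ is at most $5\cdot8^b/M^2\le5M^{-1/2}<1$. Therefore

$$F_l>0\text{ on }J_z\text{ if }z_l=0,\qquad F_l<0\text{ on }J_z\text{ if }z_l=1.\tag{4}$$

For $l=b+3$, the quantity $2^l\pi Y(t)$ increases by $4\pi$ across $J_z$, while the error in (3) is less than 1 for large $M$. So $F_{b+3}$ takes both signs in the interior of every $J_z$.

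*Step 4: The net.* Substituting $x=e^{t+i\theta_l}$ into the representation of $P$ gives

$$P(e^{t+i\theta_l})=\sum_{a=1}^K\prod_{j=1}^r\big(u_{aj}(t)+i\,v_{aj}(t)\big),$$

where $u_{aj}$ and $v_{aj}$ are real combinations of at most $q$ real exponentials.

We remove the complex numbers by interpolation, following Hrubeš [Hr]. The product $\prod_j(u_{aj}+\zeta v_{aj})$ has degree at most $r$ in $\zeta$. So its value at $\zeta=i$ is a fixed complex linear combination of its real values at $\zeta=0,1,\dots,r$. Taking imaginary parts, we see that $F_l$ has the form required in Lemma 2.5, with $K(r+1)$ products. Hence three levels with $O(V^4)$ weights provide an arbitrarily good approximation $\tilde F_l$ of $F_l$ on any compact interval.

For $l\le b$ let output number $l$ be $\sigma(-B\tilde F_l)$. By (4) and compactness, $|F_l|$ is bounded away from 0 on the union of the $J_z$. So a good approximation and a large $B$ give a), with $J_z$ in place of $I_z$. Likewise $G:=B\tilde F_{b+3}$ takes values below 0 and above 1 in the interior of every $J_z$, which gives c).

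*Step 5: Bit-length.* Let $R:=\max_j|\ln\rho_j|+b+2$. For $t<-R$ we have $Y(t)<2^{-b-2}$, and for $t>R$ we have $Y(t)>1-2^{-b-2}$. So all $J_z$ lie in $[-R,R]$. Since $Y'\le\frac14$, each has length at least $2^{1-b}$.

Substitute $t=2Rx-R$, which changes only the weights on level 1, and let $I_z$ correspond to $J_z$. By (2), the length of $I_z$ is at least $2^{-b}/R=2^{-O(V(V+b))}$. So $I_z$ contains a dyadic rational with $O(V(V+b))$ bits. ∎

**Proof of Theorem 2.1:** We embed a cryptographic function into the net, in the manner of [KV]. Take the net $\mathcal D$ of Corollary 2.4 with at most $w/2$ weights. Set $\lambda:=\lfloor w^a\rfloor$ for a small constant $a>0$. For large $w$ we have $b\le\lambda$. For $z\in\{0,1\}^b$ we write $F_\kappa(z)$ for the value at $z$ padded with zeros.

On top of $\mathcal D$ place constantly many levels of $\lambda^{O(1)}$ gates with all forward edges, enough to contain the circuit of $F_\kappa$ for every key. If $a$ is small, this adds at most $w/2$ weights. Call the resulting net $\mathcal N_w$.

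On boolean inputs, every threshold gate has a positive margin after a small shift of its bias. So it is approximated arbitrarily well by a sigmoid gate with scaled weights, also on inputs close to boolean ones. By part a), for every key there are weights that make $\mathcal N_w^\alpha(x_z)$ arbitrarily close to $F_\kappa(z)$ for all $z$. Let $A_\kappa$ be the distribution of $\langle x_z,F_\kappa(z)\rangle$ for uniform $z$. Then the infimum of the error of $\mathcal N_w$ under $A_\kappa$ is 0.

Suppose that a learner with $\varepsilon=\delta=\frac1{10}$ runs in polynomial time $m=m(w)$. Given an oracle $F$, perform the following test. Draw $z^0,z^1,\dots,z^m$ independently and uniformly. Run the learner for $m$ steps on the examples $\langle x_{z^j},F(z^j)\rangle$ with $j\ge1$. Round $h(x_{z^0})$ to the nearest element of $\{0,1\}$, and accept if the result is $F(z^0)$.

If $F=F_\kappa$, then with probability at least $0.9$ the error of $h$ is at most $0.1$. Rounding at most doubles the error, so the test accepts with probability at least $0.7$. If $F$ is a random function, the test accepts with probability at most $\frac12+m2^{-b}$. Since

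$$2^b\ge w^{\Omega((\log\log w)^{1/4})},$$

this probability is $\frac12+o(1)$.

By averaging, some fixed choice of $z^0,\dots,z^m$ and of the random bits of the learner keeps the advantage $0.2-o(1)$. We build this choice into a circuit, together with the $m+1$ points $x_{z^j}$. By part b), each point has $O(w)$ bits. So the circuit has size polynomial in $w$, and hence in $\lambda$. This contradicts (PRF). ∎

**Remark 2.6**

a) For statistical query algorithms no cryptographic assumption is needed. Two more levels with $O(b^2)$ weights on top of $\mathcal D$ approximate any of the $2^b$ parities of $z$. These are pairwise uncorrelated under the uniform distribution on the $x_z$. By [BFJKMR], learning them requires $2^{\Omega(b)}$ queries or tolerance $2^{-\Omega(b)}$.

b) The argument applies to every continuous activation function $\gamma$ for which $e^u$ is a locally uniform limit of functions $c_1\gamma(c_2u+c_3)+c_4$. One allows an affine map at each output and simulates a threshold gate by the two gates $\exp(-\exp(-Bu))$. Examples are tanh, softplus, SiLU and GELU. For GELU one uses $\gamma(-B+u/B)/\gamma(-B)\to e^u$.

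## 3 Learning on Sigmoid Nets with Bounded Weights

In this section we show that the hardness in Theorem 2.1 is caused by the size of the weights. The methods are standard: counting pieces as in [BMM] and [T], and dynamic programming as in [KSS].

**Theorem 3.1** *Every family of sigmoid nets with one input and constant depth is efficiently learnable with a weight bound.*

The proof rests on an approximation by step functions. Single points count as intervals.

**Lemma 3.2** *For every $L$ there is a constant $C_L$ with the following property. Let $f$ be computed by a sigmoid net with one input, depth $L$, and $w$ weights of absolute value at most $2^s$, where $s\ge1$. Let $1/\varepsilon\ge2$ be an integer. Then $f$ is uniformly within $\varepsilon$ on $\mathbf R$ of a function with values in $\varepsilon\mathbf Z\cap[0,1]$ that is constant on each of at most*

$$S:=\varepsilon^{-1}\big(w(s+\log(1/\varepsilon))\big)^{C_L}$$

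*intervals.*

**Proof:** Let $d\ge1$ be an integer. On each unit interval of $[-d,d]$, replace $\sigma$ by its Taylor polynomial of degree $d$ at the midpoint. Outside $[-d,d]$ replace it by 0 or 1. The function $\sigma$ is holomorphic and bounded by 1 for $|\operatorname{Im}u|\le\pi/2$. By Cauchy's estimates, the error is therefore at most $2^{-d}$ everywhere.

Make this replacement in all gates. If $E_j$ is the largest error on the first $j$ levels, then $E_{j+1}\le2^{-d}+w2^sE_j$. So the error at the output is at most $2^{-d}(2w2^s)^L$. This is at most $\varepsilon/2$ for some $d=O(L(s+\log w)+\log(1/\varepsilon))$.

Consider an interval on which all gates on the first $j$ levels compute polynomials of degree at most $d^j$. There the input of a gate on level $j+1$ is constant, or it meets each of the $O(d)$ breakpoints at most $d^j$ times. So the interval splits into $O(wd^{j+1})$ intervals with the corresponding property for $j+1$.

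Hence the output is a polynomial of degree at most $d^L$ on each of $(wd)^{O(L^2)}$ intervals. Round it to the nearest element of $\varepsilon\mathbf Z\cap[0,1]$. This multiplies the number of intervals by $O(d^L/\varepsilon)$, and the result is within $\varepsilon$ of $f$. ∎

**Proof of Theorem 3.1:** Let $\mathcal H$ be the class of all step functions of the kind described in Lemma 3.2. On $m$ points it has at most $(2m+1)^S(1+1/\varepsilon)^S$ different restrictions. By uniform convergence [H], a sample of size polynomial in $S$, $1/\varepsilon$ and $\log(1/\delta)$ estimates the true errors of all members of $\mathcal H$ to within $\varepsilon$, with probability at least $1-\delta$.

Sort the distinct sample inputs. For every initial segment, every number of steps used and every value of the last step, compute the least empirical error from the entries for the preceding segment. This finds an empirical minimizer in $\mathcal H$ in polynomial time. Its true error exceeds the infimum for the net by at most $3\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

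For fixed piecewise polynomial activation functions no approximation is needed, and the count of intervals does not involve $s$. So for the nets of [M 95] with one input and constant depth, the same learner needs no weight bound. For the sigmoid, the dependence on $s$ in Lemma 3.2 cannot be removed.

**Corollary 3.3** *For every $L$ there is a constant $c_L>0$ such that the following holds for all large $w$. There are a finite set $X\subseteq\mathbf Q_w\cap[0,1]$ and a function $f$, computed by a sigmoid net of depth 4 with at most $w$ weights, with this property. If a sigmoid net of depth $L$, with $W$ weights of absolute value at most $2^s$ and $s\ge1$, approximates $f$ with mean absolute error at most $\frac15$ on $X$, then*

$$W\cdot s\ \ge\ w^{c_L(\log\log w)^{1/4}}.$$

**Proof:** Let $f$ be the last output of the net in Corollary 2.4, with $\eta=\frac1{20}$, and let $X$ consist of the points $x_z$. Apply Lemma 3.2 to the approximating net with $\varepsilon=\frac1{10}$. This gives a step function $g$ for which the mean of $|g(x_z)-z_b|$ is at most $0.35$.

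Group $X$ into $2^{b-1}$ pairs of consecutive points that differ only in $z_b$. If $g$ is constant on a pair, its mean error there is at least $\frac12$. So $g$ changes its value inside at least a fraction $0.3$ of the pairs. Hence $10\,(W(s+4))^{C_L}\ge0.3\cdot2^{b-1}$, and the claim follows from $b\ge c\,\beta(w)$. ∎

## 4 The VC-Dimension of Sigmoid Nets of Bounded Depth

The net $\mathcal D$ can decode a weight as well as an input. We combine it with the method of [BMM] and [BHLM], in which each weight stores the labels of many points.

**Theorem 4.1** *There are constants $c,C>0$ such that for all $L\ge8$ and $w\ge CL$, some sigmoid net with one input, depth at most $L$ and at most $w$ weights has VC-dimension at least*

$$c\,wL\,\log(w/L)\,\big(\log\log(w/L)\big)^{1/4}.$$

For $L=8$ this bound is $\omega(w\log w)$. For all $L\le\sqrt w$ it exceeds the upper bound $O(wL\log w)$ for piecewise linear nets by a factor that tends to infinity.

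**Proof:** Set $D:=\lfloor L/4\rfloor-1$, $N:=\lfloor w/10\rfloor$ and $w_0:=\lfloor w/(20D)\rfloor$. Take $\mathcal D$ from Corollary 2.4 with at most $w_0$ weights, and fix its weights for $\eta=\frac1{10}$. Let $Q:=Db$. We shatter the $NQ$ points

$$x=j+\frac l{2Q},\qquad1\le j\le N,\quad1\le l\le Q.$$

Let a labelling be given. For each $j$, split the $Q$ labels into blocks $z^1,\dots,z^D\in\{0,1\}^b$. Apply part c) of Proposition 2.3 repeatedly, starting from the last block. This yields a number $u_j$ such that, for $d=1,\dots,D$, the $(d-1)$-fold iterate of $G$ at $u_j$ lies in the interior of $I_{z^d}$.

We describe the net with additional threshold gates and linear gates.

- Level 1 has $N$ threshold gates that test $x>j'$ for $j'=1,\dots,N$.
- Level 2 has two linear gates that compute $u_j$ and $l=2Q(x-j)$ from these tests and from $x$.
- Next come $D$ copies of $\mathcal D$. The first receives $u_j$. Each later copy receives the value $G$ of its predecessor through one linear gate. The outputs of copy $d$ lie on level $4d+2$. Together the copies provide numbers $o_1,\dots,o_Q$ within $\frac1{10}$ of the labels that belong to $j$.
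- Threshold gates $t_1,\dots,t_{Q+1}$ on level 3 test $l>l'-\frac12$ for $l'=1,\dots,Q+1$.
- For each $l'\le Q$ a threshold gate tests $o_{l'}+t_{l'}-t_{l'+1}>\frac32$. The output is the disjunction of these $Q$ gates.

This net outputs the label of $x$. It has depth $4D+4\le L$ and at most $4N+9Dw_0+O(1)\le w$ weights.

On the points in question, every threshold gate has a positive margin, and every copy of $\mathcal D$ receives an interior point of its interval. The threshold function is the limit of $\sigma(Bu)$ as $B\to\infty$, uniformly away from 0. The identity is the locally uniform limit of $\frac4h(\sigma(hu)-\frac12)$ as $h\to0$. So each additional gate can be replaced by one sigmoid gate without changing the classification of any point.

The graph of the net does not depend on the labelling. Hence its VC-dimension is at least $NDb=\Omega(wL\,\beta(w/L))$. ∎

## 5 Conclusion

On one analog input, constant-depth sigmoid nets are agnostically learnable in time polynomial in their size and in the bit-length of their weights. Under (PRF), the second parameter cannot be dropped. For piecewise polynomial activation functions it can. The difference is that sigmoid gates with huge weights act as exponentials over an unbounded range, and exact cancellations among products of exponentials let a net read more than $O(\log w)$ digits of a number at once. The same effect raises the computational power and the VC-dimension of these nets.

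Our lower bounds have clear limits. They rest on Fact 2.2, and they inherit its slowly growing factor $(\log\log w)^{1/4}$. We do not know whether a net of constant depth can read $w^{\Omega(1)}$ digits. The decoder reads the digits of the monotone function $Y$, not those of the input itself, so Theorem 2.1 does not cover the uniform distribution on $[0,1]$. Finally, the construction uses three hidden levels and gives no lower bound for shallower nets.
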